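# A Short Proof of Optimal Logging Policy Design for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy evaluation (OPE) measures one policy with data gathered by another. For binary rewards, Douglas, Persson, and Provost (2026) show that logging in proportion to the target policy times the square root of the reward probability has three properties. It minimizes the error of inverse propensity weighting, it is at least as precise as running the target policy, and it earns at least as much reward. We derive all three from the inequality $p^2/q\ge 2p-q$, by factoring one numerator in two ways. The proof uses no Lagrange multipliers or covariance inequality, and it never computes the value of the optimal policy. It also shows that the reward guarantee holds for every unbiased logging design that matches on-policy precision. We give short proofs for the other informational settings as well.

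## 1 Introduction

Off-policy evaluation lets a firm assess a *target* policy from records produced by a *logging* policy. When the firm can choose the logging policy, that choice determines both the accuracy of the assessment and the reward earned while the records are collected.

Consider a platform that recommends one item per visit and records whether it is streamed. To assess a new recommender, the platform could run it and count streams. It could instead run a modified recommender and reweight the counts. One might expect any precision gained this way to cost streams.

Douglas, Persson, and Provost (2026), henceforth DPP, show that it need not. They organize their work as a sequence of propositions, and we take their main theorem to be the joint result formed by their Proposition 5 and Corollaries 3 and 4. For a target $\pi_t$ and reward probabilities $\mu$, the logging policy $\pi_l^*\propto\pi_t\sqrt\mu$ minimizes mean squared error (MSE), and it weakly improves on $\pi_t$ in both precision and reward.

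DPP prove the three claims separately, by Lagrange multipliers, the Cauchy–Schwarz inequality, and a covariance inequality. Standard importance sampling arguments shorten the first two proofs. The only earlier proof of the third that we know is theirs. This paper replaces the separate arguments with one.

**Summary of contributions.** In each context, the MSE depends on the logging policy only through $\sum_a\mu\pi_t^2/\pi_l$. The numerator can be read as $\mu\cdot\pi_t^2$ or as $Z^2\cdot(\pi_l^*)^2$, where $Z$ normalizes $\pi_l^*$. Applying $p^2/q\ge2p-q$ to each reading gives

$$
\sum_a\frac{\mu\pi_t^2}{\pi_l}\ \ge\ Z^2\sum_a(2\pi_l^*-\pi_l)=Z^2,
\qquad
\sum_a\frac{\mu\pi_t^2}{\pi_l}\ \ge\ 2\sum_a\mu\pi_t-\sum_a\mu\pi_l .
$$

The first bound says that $\pi_l^*$ is optimal. The second says that a policy can be more precise than $\pi_t$ only by earning more.

The first bound is the classical one-step proof of optimality, written termwise, and we claim no gain for that clause taken alone. The simplification is in the joint result: the same step also gives the reward guarantee.

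Sections 2 and 3 fix notation and state the inequality. Section 4 gives the main theorem, whose complete proof is in Appendices A.1–A.3. Section 5 treats the other informational settings, and Section 6 compares the proofs.

## 2 Setting

Let $\mathcal X$ and $\mathcal A$ be finite sets of contexts and actions. A context $x$ arrives with probability $\Pr(x)>0$. A policy draws an action $a$ from $\pi(\cdot\mid x)$, and the reward is Bernoulli with mean $\mu(a,x)\in[0,1]$. The conditional and overall values of $\pi$ are

$$
v_x(\pi)=\sum_a\pi(a\mid x)\mu(a,x),\qquad V(\pi)=\mathbb E[v_X(\pi)].
$$

### 2.1 The IPW Estimator

Given $N$ independent records $(X_i,A_i,R_i)$ logged under $\pi_l$, the inverse propensity weighting (IPW) estimator is

$$
\hat V_{\mathrm{IPW}}(\pi_t\mid\pi_l)=\frac1N\sum_{i=1}^N\frac{\pi_t(A_i\mid X_i)}{\pi_l(A_i\mid X_i)}R_i .
$$

For $\pi_l=\pi_t$ it is the on-policy estimator $\hat V_{\mathrm{emp}}(\pi_t)=\frac1N\sum_iR_i$.

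### 2.2 Objective: Minimize MSE Under Coverage

The designer minimizes $\mathrm{MSE}(\pi_l)=\mathbb E[(\hat V_{\mathrm{IPW}}(\pi_t\mid\pi_l)-V(\pi_t))^2]$ over the following class.

**Definition 1 (Coverage).** A logging policy is *covering* if $\pi_l(a\mid x)>0$ whenever $\pi_t(a\mid x)\mu(a,x)>0$.

DPP require *overlap*, meaning that $\pi_l>0$ wherever $\pi_t>0$. Overlap implies coverage, so our class of competitors contains theirs. Throughout, $0/0=0$, and we omit the arguments $a,x$ when they are clear.

## 3 MSE Decomposition and a Tangent-Line Bound

### 3.1 Reduction to a Second Moment

For a covering policy, put

$$
m_x(\pi_l)=\sum_a\frac{\mu(a,x)\pi_t(a\mid x)^2}{\pi_l(a\mid x)} .
$$

Given $X=x$, one summand of the estimator has mean $v_x(\pi_t)$. Since $R^2=R$, its second moment is $m_x(\pi_l)$. The estimator is therefore unbiased, and independence gives

$$
N\cdot\mathrm{MSE}(\pi_l)=\mathbb E[m_X(\pi_l)]-V(\pi_t)^2. \tag{1}
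$$

The formula displayed by DPP is the within-context part of this error,

$$
N\cdot\mathrm{MSE}^\circ(\pi_l)=\mathbb E\big[m_X(\pi_l)-v_X(\pi_t)^2\big]. \tag{2}
$$

Expression (1) exceeds (2) by $\mathrm{Var}[v_X(\pi_t)]$, which does not depend on $\pi_l$. Every result below holds for both criteria except Proposition 4, which concerns (2).

### 3.2 The Tangent-Line Bound

The main theorem needs only the following form of $(p-q)^2\ge0$.

**Lemma 1.** *Let $w,p,q$ be nonnegative vectors indexed by $\mathcal A$, with $q_a>0$ whenever $w_ap_a>0$. Then*

$$
\sum_a\frac{w_ap_a^2}{q_a}\ \ge\ \sum_aw_a(2p_a-q_a),
$$

*with equality if and only if $w_a(p_a-q_a)=0$ for every $a$.*

*Proof.* See Appendix A.1.

## 4 Logging Policy Design Under Full Information

Suppose that $\pi_t$ and $\mu$ are known. Define

$$
Z_x=\sum_a\pi_t(a\mid x)\sqrt{\mu(a,x)},\qquad
\pi_l^*(a\mid x)=\frac{\pi_t(a\mid x)\sqrt{\mu(a,x)}}{Z_x},
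$$

and set $\pi_l^*(\cdot\mid x)=\pi_t(\cdot\mid x)$ if $Z_x=0$. In either case,

$$
\mu(a,x)\,\pi_t(a\mid x)^2=Z_x^2\,\pi_l^*(a\mid x)^2. \tag{3}
$$

### 4.1 Optimality, Precision, and Reward

The next three statements make up the main theorem.

**Proposition 1 (Optimality; DPP, Proposition 5).** *The policy $\pi_l^*$ is covering and minimizes the MSE among covering policies. A covering policy is a minimizer if and only if it agrees with $\pi_l^*$ at every context with $Z_x>0$.*

*Proof.* See Appendix A.2.

The target policy is one of the competitors, which settles the comparison with a live test.

**Corollary 1 (Precision; DPP, Corollary 3).** $\mathrm{MSE}(\pi_l^*)\le\mathrm{MSE}[\hat V_{\mathrm{emp}}(\pi_t)]$.

Applying Lemma 1 to the other side of (3) converts precision into reward.

**Corollary 2 (Reward; strengthens DPP, Corollary 4).** *Every covering policy satisfies*

$$
V(\pi_l)-V(\pi_t)\ \ge\ N\big[\mathrm{MSE}(\pi_t)-\mathrm{MSE}(\pi_l)\big]. \tag{4}
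$$

*In particular, $V(\pi_l^*)\ge V(\pi_t)$.*

*Proof.* See Appendix A.3 for both corollaries.

For the streaming platform, (4) says that any unbiased IPW design that is more precise than the live test also produces more streams on average.

### 4.2 Boundary Cases

If $\mu(\cdot,x)$ is constant on the support of $\pi_t(\cdot\mid x)$ for every $x$, then $\pi_l^*=\pi_t$. This includes deterministic targets (DPP, Corollary 2). Otherwise $\pi_l^*$ differs from $\pi_t$ at a context with $Z_x>0$. Proposition 1 then makes the precision gain strict, and (4) makes the reward gain strict.

The policy $\pi_l^*$ has overlap unless $\mu(a,x)=0<\pi_t(a\mid x)$ for some action at a context with $Z_x>0$. In that case, Proposition 1 shows that every policy with overlap is strictly worse than $\pi_l^*$. For $0<\varepsilon<1$, however, the mixture $(1-\varepsilon)\pi_l^*+\varepsilon\pi_t$ has overlap and satisfies $m_x\le Z_x^2/(1-\varepsilon)$. Thus $\mathrm{MSE}(\pi_l^*)$ is always the infimum over DPP's class.

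## 5 Logging Policy Design Under Limited Information

This section is not needed for the main theorem. It gives short proofs of DPP's other optimality results. Assume $K=|\mathcal A|\ge2$, since otherwise there is only one policy.

### 5.1 Unknown $\mu$

Without reward information, the designer guards against the worst $\mu$ with values in $[0,1]$.

**Proposition 2 (DPP, Proposition 4).** *For a known target, $\pi_l=\pi_t$ minimizes $\max_\mu\mathrm{MSE}$ among policies with overlap. The minimax error is $1/(4N)$.*

**Proposition 3 (DPP, Proposition 2).** *Uniform logging minimizes $\max_{\mu,\pi_t}\mathrm{MSE}$ among policies with full support. The minimax error is $(K-1)/N$.*

*Proof.* See Appendix A.4 for both propositions.

### 5.2 Known $\mu$, Unknown $\pi_t$

Here we take $\mu>0$, which is necessary for the stated policy to have full support.

**Proposition 4 (DPP, Proposition 3 and Corollary 1).** *For each $x$ there is a unique $c_x>0$ such that*

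$$
q(a\mid x)=\frac{\mu(a,x)}{c_x+\mu(a,x)^2}
$$

*sums to one over $a$. This policy minimizes $\max_{\pi_t}\mathrm{MSE}^\circ$ among policies with full support. Moreover, $\mu(a,x)>\mu(b,x)$ implies $q(a\mid x)>q(b\mid x)$.*

*Proof.* See Appendix A.5.

Criterion (2) is the one used in DPP's proof. Appendix B shows that the minimax claim can fail for criterion (1) when there are several contexts.

### 5.3 Known Distribution of $\pi_t$

Now let $\mu$ be known, and let the target be drawn from a known distribution, independently of the logged data.

**Proposition 5 (DPP, Proposition 6).** *Put $\tilde\pi_t=\sqrt{\mathbb E[\pi_t^2]}$. Among policies that are covering for almost every target, the expected MSE is minimized by $\pi_l\propto\tilde\pi_t\sqrt\mu$. Any distribution may be used at a context where all these weights vanish.*

*Proof.* See Appendix A.6.

## 6 Discussion

### 6.1 Comparison of Proofs

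The table compares our proof with DPP's and with the shortest one we can assemble from earlier work. In it, $Y=\sqrt{\mu(A,x)}$ with $A\sim\pi_t(\cdot\mid x)$.

| Claim | DPP | Shortest earlier route | This paper |
|---|---|---|---|
| Optimality | Lagrangian and stationarity conditions | Cauchy–Schwarz, or nonnegativity of a variance | Lemma 1 with $w=Z_x^2$ |
| Precision | Compute both variances and apply Cauchy–Schwarz | $\pi_t$ is feasible | $\pi_t$ is feasible |
| Reward | Compute $v_x(\pi_l^*)=\mathbb E[Y^3]/\mathbb E[Y]$, rewrite the gain as a covariance, and invoke $\mathrm{Cov}(Y,Y^2)\ge0$ | As in DPP | Lemma 1 with $w=\mu$ |

The earlier route needs a moment calculation and a second inequality, Chebyshev's inequality for similarly ordered functions. Both are now unnecessary. The remaining tool is a completed square, which also handles uniqueness and zero rewards.

### 6.2 Restrictions on the Logging Class

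The proof of (4) does not use the formula for $\pi_l^*$, so it applies when that policy cannot be deployed. In any class of covering policies that contains $\pi_t$, every MSE minimizer earns at least $V(\pi_t)$.

The bound also applies to covering policies built from noisy or shrunken reward estimates. In their shrinkage simulations, DPP report both lower error and higher reward than on-policy evaluation. For covering policies, (4) shows that the first effect implies the second.

## 7 Related work

The closest work is DPP, whose statements we reprove. The square-root rule itself is older. It descends from the allocation of Neyman (1934) and the optimal importance sampling density of Kahn and Marshall (1953). Owen (2013, Chapter 9) gives a textbook treatment, including the Cauchy–Schwarz proof and the support condition in Definition 1.

A second body of work designs data-collection policies. Tucker and Joachims (2022) state the contextual bandit rule $\pi_l\propto\pi_t\sqrt{\mathbb E[R^2\mid a,x]}$, which specializes to $\pi_l^*$ for binary rewards. Liu, Chen, Ma, and Zhang (2023) prove a sequential version using nonnegativity of a variance, and show that it improves on on-policy precision. Our proof of Proposition 1 completes the same square as theirs. Liu, Chen, and Zhang (2024) obtain the rule of Proposition 5 for finitely many equally weighted targets.

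A third connection is to rare-event simulation, where it is a familiar principle that an efficient proposal must make the event of interest more likely (see Guyader & Touchette, 2020). Inequality (4) is an instance of that principle for the event $B=\{R=1\}$. It is a linearized form of the Cauchy–Schwarz bound $\mathbb E_Q[(dP/dQ)^2\mathbf 1_B]\,Q(B)\ge P(B)^2$. Lemma 1 is likewise the standard tangent-line device for sums of squares over denominators. We claim neither inequality as new. Our contribution is to use the two sides of (3) to obtain DPP's whole theorem from this one device.

## 8 Conclusion and Future Work

The optimality of square-root logging and its reward guarantee are the same inequality with different weights. Constant weights show that no covering policy is more precise than $\pi_l^*$. Reward weights show that every covering policy at least as precise as $\pi_t$ earns at least as much.

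**Limitations.** Like DPP's theorem, our results concern unbiased IPW estimation with binary rewards. Proposition 1 extends to square-integrable rewards on replacing $\mu$ by the conditional second moment, but the reward guarantee does not. Let the target be uniform on two actions, one paying $1/2$ surely and the other paying a Bernoulli$(0.36)$ reward. The optimal propensities are proportional to $(0.5,0.6)$, so they favor the action with the lower mean.

**Future work.** It would be useful to characterize the reward families for which precision implies a reward gain. We also leave open the design problem of Section 5.2 under criterion (1).

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

If $q_a>0$, the $a$-th term on the left exceeds the one on the right by $w_a(p_a-q_a)^2/q_a$. If $q_a=0$, then $w_ap_a=0$, so both terms vanish, as does $w_a(p_a-q_a)$. Sum over $a$. ∎

### A.2 Proof of Proposition 1

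By (3), a policy is covering exactly when it is positive wherever $Z_x^2\pi_l^*$ is. In particular, $\pi_l^*$ is covering. For any covering $\pi_l$ and any $x$, (3) and Lemma 1 give

$$
m_x(\pi_l)=\sum_a\frac{Z_x^2(\pi_l^*)^2}{\pi_l}\ \ge\ Z_x^2\sum_a(2\pi_l^*-\pi_l)=Z_x^2 .
$$

Equality holds exactly when $Z_x=0$ or $\pi_l(\cdot\mid x)=\pi_l^*(\cdot\mid x)$. Average over $x$ and use (1). ∎

### A.3 Proof of Corollaries 1 and 2

The policy $\pi_t$ is covering and its IPW estimator is $\hat V_{\mathrm{emp}}(\pi_t)$, so Corollary 1 is a case of Proposition 1.

For any covering $\pi_l$, Lemma 1 gives

$$
m_x(\pi_l)=\sum_a\frac{\mu\pi_t^2}{\pi_l}\ \ge\ \sum_a\mu(2\pi_t-\pi_l)=2v_x(\pi_t)-v_x(\pi_l).
$$

Since $m_x(\pi_t)=v_x(\pi_t)$, this says that $v_x(\pi_l)-v_x(\pi_t)\ge m_x(\pi_t)-m_x(\pi_l)$. Averaging over $x$ and using (1) gives (4). At $\pi_l=\pi_l^*$, the right side of (4) is nonnegative by Corollary 1. ∎

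This completes the proof of the main theorem.

### A.4 Proof of Propositions 2 and 3

We have $\mathrm{MSE}^\circ\le\mathrm{MSE}$, with equality when $\mu$ is constant. We prove the upper bounds for $\mathrm{MSE}$ and the lower bounds at constant $\mu$, so the argument covers both criteria. Write $V=V(\pi_t)\in[0,1]$.

For Proposition 2, on-policy logging has $N\cdot\mathrm{MSE}=V-V^2\le1/4$ for every $\mu$. At $\mu\equiv1/2$ equality holds and $\pi_l^*=\pi_t$. By Proposition 1, no policy with overlap does better at that $\mu$.

For Proposition 3, uniform logging has $m_x=K\sum_a\mu\pi_t^2\le Kv_x(\pi_t)$. Hence $N\cdot\mathrm{MSE}\le KV-V^2\le K-1$, because $t\mapsto Kt-t^2$ increases on $[0,1]$. Against any full-support $\pi_l$, take $\mu\equiv1$ and let the target choose a least likely action in each context. Then

$$
N\cdot\mathrm{MSE}=\mathbb E\Big[\frac1{\min_a\pi_l(a\mid X)}\Big]-1\ \ge\ K-1. \qquad ∎
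$$

### A.5 Proof of Proposition 4

Fix $x$ and index actions by subscripts. The function $c\mapsto\sum_a\mu_a/(c+\mu_a^2)$ is continuous and strictly decreasing on $[0,\infty)$. It is at least $K>1$ at zero and tends to zero, so it equals one at a unique $c=c_x>0$.

For every target,

$$
m_x(q)-v_x(\pi_t)^2=c\sum_a\pi_t^2+\sum_a(\pi_t\mu)^2-\Big(\sum_a\pi_t\mu\Big)^2\le c .
$$

Any full-support $\pi_l$ has an action with $\pi_l(a\mid x)\le q_a$. The target that chooses this action gives

$$
m_x(\pi_l)-v_x(\pi_t)^2\ \ge\ \mu_a/q_a-\mu_a^2=c .
$$

Targets can be chosen separately in each context, so averaging over $x$ proves the minimax claim for (2).

Finally, suppose that $\mu_a>\mu_b$ but $q_a\le q_b$. Then $q_a\le1/2$, so $t\mapsto t/q_a-t^2$ strictly increases on $[0,1]$. This gives the contradiction

$$
c=\frac{\mu_a}{q_a}-\mu_a^2>\frac{\mu_b}{q_a}-\mu_b^2\ge\frac{\mu_b}{q_b}-\mu_b^2=c. \qquad ∎
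$$

### A.6 Proof of Proposition 5

A policy is covering for almost every target exactly when it is positive wherever $\mu\tilde\pi_t$ is. Averaging (1) or (2) over the target replaces the numerator of $m_x$ by $\mu\tilde\pi_t^2$, and the other term does not involve $\pi_l$. Let $p$ be the proposed policy and put $\tilde Z_x=\sum_a\tilde\pi_t\sqrt\mu$. Then $\mu\tilde\pi_t^2=\tilde Z_x^2p^2$, so $p$ is feasible. Lemma 1 gives $\sum_a\mu\tilde\pi_t^2/\pi_l\ge\tilde Z_x^2$, with equality at $\pi_l=p$. ∎

## B Example Separating the Two Error Criteria

Take two equally likely contexts and two actions, with $\mu(\cdot,x_1)=(1,1/2)$ and $\mu(\cdot,x_2)=(1,1)$. Under full support, the MSE is the variance of a statistic that is linear in $\pi_t$. It is therefore convex in $\pi_t$, and its maximum is attained at one of the four deterministic targets.

Under the policy $q$ of Proposition 4, all four have $N\cdot\mathrm{MSE}^\circ=\mathbb E[c_X]$. The extra term $\mathrm{Var}[v_X(\pi_t)]$ in (1) is $0$ if the target takes the first action at $x_1$, and $1/16$ if it takes the second.

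Move a small amount of logging probability at $x_1$ from the first action to the second. The two larger errors strictly decrease, and by continuity the two smaller errors remain below them. Hence $q$ is not minimax for criterion (1).
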